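# Lower Bounds on the Correct Convergence Time of Low-Temperature Loopy Belief Propagation in a Block Interpolation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-Sum Loopy Belief Propagation (LBP) is known to interpolate an $N\times N$ Ising block from a one-run boundary in $2N$ iterations. This work studies how far that result extends to positive temperature. We consider Sum-Product LBP with parallel updates, uniform initial messages, and inverse temperature $\beta$ above a large absolute constant. It is asked to approximate the marginals at the sites where all MAP configurations agree. We prove that $O(N)$ iterations suffice for all one-run boundaries if and only if $\log\beta=\Omega(N)$. For $\beta=\exp(N^\gamma)$ with $1/2<\gamma<1$, the worst-case number of iterations is $\Theta(N^{2-\gamma}\log N)$. For fixed $\beta$, an explicit one-run boundary makes LBP give the wrong color to a fifth of the sites, with 99% confidence, at every iteration from $N$ to $c_\beta N^2$.

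## 1 Introduction

This paper proves lower bounds on the number of iterations that Loopy Belief Propagation (LBP) needs to interpolate a block of a uniform Ising model from its boundary. Its starting point is a theorem of Wang, Reyes and Neuhoff [1, Theorem 6]: if the boundary of an $N\times N$ block has one black run and one white run, then Min-Sum LBP computes the exact min-marginal differences in $2N$ iterations. Despite the loops of the grid, this is the time one would expect on a tree of the same diameter.

Min-Sum is the limit of Sum-Product as the inverse temperature $\beta$ tends to infinity. It is therefore natural to hope that Sum-Product LBP is approximately correct after $O(N)$ iterations whenever $\beta$ is large. We show that this fails unless $\beta$ is exponentially large in $N$.

The example is the block whose left side is black and whose other three sides are white. Its unique MAP configuration is all white, and at low temperature nearly every site is white with high probability. Sum-Product LBP first colors black most of the triangle of sites nearest the left side. We prove that it takes a long time to undo this mistake.

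Let $T(N,\beta)$ be the correct convergence time for the worst one-run boundary (Definition 4). For a large absolute constant $\beta_0$, Theorem 5 and Corollary 6 give the following.

| Inverse temperature | $T(N,\beta)$ |
|---|---|
| $\beta\ge 6\binom{2N}{N}$ | at most $2N-1$ |
| $\log\beta=\Omega(N)$ | $\Theta(N)$ |
| $\beta=\exp(N^\gamma)$, fixed $1/2<\gamma<1$ | $\Theta(N^{2-\gamma}\log N)$ |
| $\beta_0\le\beta\le\exp(\sqrt N)$ | $\Omega(N^{3/2}/\sqrt{\log N})$ |
| fixed $\beta\ge\beta_0$ | $\Omega(N^2)$ |

All of these concern undamped parallel updates from uniform messages, as in [1]. We do not prove matching upper bounds for the last two rows. In particular, we leave open whether $T(N,\beta)$ is finite for fixed $\beta$ and large $N$.

Earlier convergence results for Sum-Product LBP assume weak interactions [2], [3], or ferromagnetic interactions with all external fields of one sign [4], [5]. A two-colored boundary at low temperature satisfies neither assumption. Koehler [5] also gives examples with slow asymptotic rates, and notes that uniform initialization can cost about a diameter's worth of iterations. We know of no earlier superlinear lower bound in the setting of [1]. The exponent 2 agrees with Lifshitz's law for droplets under Glauber dynamics [6]. Curvature-driven fronts have also been studied for lattice Allen–Cahn equations [7].

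We use two methods. The first compares the messages with their color-reversed reflection through a site, and is uniform in $\beta$. It borrows two ideas from front propagation: absorbing errors by shifting a front [8], and passing from half-planes to convex sets [9]. The second adapts the energy dissipation argument of Bronsard and Kohn [10] to the Bethe free energy [11]. The use of the dual Bethe functional along monotone message sequences is due to Koehler [5].

Section 2 sets up the problem. Section 3 bounds the true marginals and states the main result, Theorem 5. Section 4 proves the lemmas on convergence and persistence, and Section 5 deduces the theorem.

## 2 Background and Problem Formulation

Logarithms are natural unless marked. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute except in Section 4.4. The absolute constants $\beta_0$ and $N_0$ are taken sufficiently large and are not optimized.

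### 2.1 Grid graphs, boundaries, and half-blocks

Let $B=\{1,\dots,N\}^2\subset\mathbb Z^2$, and let $\partial B$ be the ring of sites around it. Write $\partial i$ for the four neighbors of a site $i$, and $e_1,e_2$ for the unit vectors pointing east and north. Put $Q_r(v)=\{w:|w-v|_\infty\le r\}$.

Each site is black ($x_i=1$) or white ($x_i=-1$). An *odd bond* is an edge whose endpoints differ. Let $O(\mathbf x_B,\mathbf x_{\partial B})$ count the odd bonds that meet $B$. A boundary configuration is *one-run* if its black sites form an arc of the ring. The *one-side boundary* is black on $\{0\}\times\{1,\dots,N\}$ and white elsewhere.

**Definition 1 (Half-block).** The set $\{1,\dots,a_0\}\times\{1,\dots,N\}$, where $a_0\le N$, is a *white half-block* if the boundary sites adjacent to it on the left, top and bottom are all white. The same term applies after rotating the square. Black half-blocks are defined likewise.

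### 2.2 Marginals and local solutions

Given the boundary, $\mathbf x_B$ has probability proportional to $\exp(-\beta O(\mathbf x_B,\mathbf x_{\partial B}))$. Let $p_i$ be the probability that $i$ is black. The *local solution* of [1] is
$$o_i^*=\min_{\mathbf x_B:\,x_i=-1}O-\min_{\mathbf x_B:\,x_i=1}O .$$
Call $i$ *decided* if $o_i^*\ne0$, that is, if all MAP configurations agree at $i$.

For a one-run boundary, every decided site lies in a half-block. Indeed, if there are no color changes, or both lie on one side of the square, then $B$ itself is a half-block. Otherwise the sites in no half-block form a corner rectangle or a strip, and $o_i^*=0$ there [1, Proposition 4 and Section 5].

### 2.3 Belief Propagation

We record each message as the logarithm of the ratio of its black and white entries. Let
$$f(h)=\log\frac{1+e^{\beta+h}}{e^\beta+e^h}.$$

**Definition 2 (Sum-Product LBP).**

*Boundary condition:* $u^n_{j\to i}=\beta x_j$ for $j\in\partial B$ and $n\ge0$.

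*Initialization:* $u^0_{j\to i}=0$ for $j\in B$.

*Update:* $u^{n+1}_{j\to i}=f\big(\sum_{l\in\partial j\setminus i}u^n_{l\to j}\big)$ for $j\in B$.

*Estimate:* $\hat p_i^{\,n}=\big(1+\exp(-\sum_{j\in\partial i}u^n_{j\to i})\big)^{-1}$.

For fixed $N$ and $n$, the ratios $u^n_{j\to i}/\beta$ tend to the difference messages of [1] as $\beta\to\infty$.

All messages lie in $[-\beta,\beta]$. The function $f$ is odd, is strictly concave on $[0,\infty)$, and satisfies
$$0<f'(h)=\frac{\sinh\beta}{\cosh\beta+\cosh h}\le\min(1,e^{\beta-h}).\tag{1}$$
With the increasing function $\Gamma(s)=(1+s)/(1+e^{-2\beta}s)$, we have
$$e^{\beta\pm f(h)}=\Gamma(e^{\beta\pm h}),\qquad \tfrac12\min(s,e^{2\beta})\le\Gamma(s)\le1+s.\tag{2}$$
In particular,
$$f(h)\ge\min(h,\beta)-\log2.\tag{3}$$

## 3 True marginals and convergence time

We first identify the answers that LBP should produce.

**Proposition 3.**

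1. *Every site $i$ of a white half-block is decided, and $p_i\le e^{-\beta}$ if $\beta\ge6N$.*
2. *For the one-side boundary and $\beta\ge\beta_0$, every site $i=(a,b)$ with $a\ge N/200$ has $p_i\le1/100$.*

*Proof.* (1) Given a configuration with a black site in the half-block, whiten the leftmost column that contains one. Each recolored site loses the odd bond on its left and gains at most one on its right. At least two vertical odd bonds disappear and none is created. Thus $O$ drops by at least 2, which proves the first claim. The map is at most $N2^N$-to-one, so $p_i\le N2^Ne^{-2\beta}\le e^{-\beta}$.

(2) We use a Peierls argument. If $i$ is black, take its black cluster in $B$ and fill the holes. The edges leaving the resulting set form a dual circuit around $i$, of length $\ell$ say. All of them are odd bonds, except the $m\le N$ edges that lead to the left side. Flipping the set therefore lowers $O$ by $\ell-2m$.

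If $m>0$, the set meets at least $m$ rows and $a$ columns, so $\ell\ge2m+2a$. In every case, then, $\ell-2m\ge\ell/201$. The flip is injective for a given circuit, and at most $\ell3^\ell$ circuits of length $\ell$ surround $i$. Hence $p_i\le\sum_{\ell\ge4}\ell3^\ell e^{-\beta\ell/201}\le1/100$. ∎

The following criterion is lenient, which strengthens the lower bounds. Our upper bound achieves much higher accuracy.

**Definition 4 (Correct convergence time).** $T(N,\beta)$ is the least $n_0$ such that, for every one-run boundary and every $n\ge n_0$, at most $N^2/10$ decided sites have $|\hat p_i^{\,n}-p_i|>1/3$. If there is no such $n_0$, then $T(N,\beta)=\infty$.

For $\beta\ge6$, let $k=k(N,\beta)$ be the largest integer in $[0,N]$ with
$$6\binom{N+k}{k}\le\beta .$$
We can now state the main result.

**Theorem 5.** *There are absolute constants $\beta_0,N_0,c>0$, and constants $c_\beta>0$ depending only on $\beta$, such that the following hold for $\beta\ge\beta_0$ and $N\ge N_0$.*

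1. *Suppose $k\ge1$. For every one-run boundary and every $n\ge\lceil N/k\rceil(N+k-1)$, all decided sites satisfy $|\hat p_i^{\,n}-p_i|\le e^{-\beta}$.*
2. *For the one-side boundary and every $n$ with*
$$N\le n\le\frac{cN^2}{k+\sqrt{N\log N}},$$
*at least $N^2/5$ decided sites have $p_i\le1/100$ and $\hat p_i^{\,n}\ge99/100$.*
3. *The conclusion of part 2 also holds for every $n$ with $N\le n\le c_\beta N^2$.*

**Corollary 6.** *For $\beta\ge\beta_0$ and $N\ge N_0$,*
$$\frac{cN^2}{k+\sqrt{N\log N}}\le T(N,\beta)\le\frac{4N^2}{k},$$
*where the right side is infinite if $k=0$. Thus $T=\Theta(N^2/k)$ whenever $k\ge\sqrt{N\log N}$. For any sequence $\beta_N\ge\beta_0$, we have $T(N,\beta_N)=O(N)$ if and only if $\log\beta_N=\Omega(N)$.*

*Proof.* Take the one-side boundary and $n=\lfloor N/5\rfloor$. More than $N^2/4$ sites are at distance greater than $n+1$ from $\partial B$. They are decided, and have $\hat p_i^{\,n}=1/2$ and $p_i\le1/100$. So $T\ge N/5$, which gives the lower bound when the range in part 2 is empty. Otherwise it follows from part 2. The upper bound follows from part 1.

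For $1\le j\le N$,
$$\max(2,N/j)^j\le\binom{N+j}{j}\le(2eN/j)^j.\tag{4}$$
Hence $k=\Omega(N)$ exactly when $\log\beta=\Omega(N)$. ∎

For $\beta=\exp(N^\gamma)$ with $0<\gamma<1$, (4) gives $k=\Theta(N^\gamma/\log N)$, as used in the table.

## 4 Forward convergence and persistence

We first show that white messages gain at least $k$ columns every $O(N)$ iterations. The remaining lemmas limit how fast a black region can shrink.

### 4.1 Forward convergence

The next lemma is a quantitative form of the forward and backward convergence arguments of [1].

**Lemma 7 (Forward Convergence).** *If $k\ge1$, every site $i$ of a white half-block has $\hat p_i^{\,n}\le e^{-\beta}$ for all $n\ge\lceil N/k\rceil(N+k-1)$.*

*Proof.* Give a message $u$ the score $1+\beta+u$. If $u$ is computed from $u_1,u_2,u_3$, then (2) and $u_3\le\beta$ give
$$e^{\beta+u}\le1+e^{\beta+u_1}e^{\beta+u_2}\le2e^{\beta+u_1}e^{\beta+u_2}.$$
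So the score of an output is at most the sum of the scores of any two of its inputs.

Suppose the eastward messages from column $s$ have score at most 2 from time $n_0$ on. This holds for $s=n_0=0$. Consider sites $(s+a,b)$ of the half-block with $1\le a\le k$. By induction on $a+b$ and Pascal's rule, their eastward and northward messages have score at most $2\binom{a+b}{a}$ from time $n_0+a+b-1$ on. The symmetric bound, measured from the top side, holds for eastward and southward messages.

From time $n_0+N+k-2$ on, each of these sites therefore receives messages of score at most $\beta/3$ from its western, southern and northern neighbors. These three messages sum to at most $-2\beta$, so $\hat p_i^{\,n}\le e^{-\beta}$. One iteration later, the site's eastward message has $e^{\beta+u}\le1+e^{-\beta}$, and hence score at most 2. Repeat with $s+k$ in place of $s$. ∎

### 4.2 Half-planes

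From now on $\beta\ge\beta_0$ and $N\ge N_0$, so that
$$M=\min(N,e^{2\beta})$$
is large. For $\alpha=1,2$, describe the messages received by a site $w$ through
$$X^n_\alpha(w)=\exp(\beta-u^n_{w-e_\alpha\to w}),\qquad Y^n_\alpha(w)=\exp(\beta+u^n_{w+e_\alpha\to w}).$$
These numbers lie in $[1,e^{2\beta}]$. By (2), the update becomes
$$X_1^{n+1}(w+e_1)=\Gamma\Big(\frac{X_1X_2}{Y_2}\Big),\qquad Y_1^{n+1}(w-e_1)=\Gamma\Big(\frac{Y_1Y_2}{X_2}\Big),\tag{5}$$
with the right sides evaluated at site $w$ and time $n$. The same formulas hold with the indices exchanged.

**Definition 8 (Strong and good sites).** A site is *strong* at time $n$ if all four messages it receives are at least $\beta-\log4$. It is *good* if $X_1,X_2\le4$ and $Y_1,Y_2\ge M/4$.

A strong site is good and has $\hat p_i^{\,n}\ge99/100$. By (3), a site with four strong neighbors is strong one iteration later. Hence, for $Q_r(v)\subseteq B$ and $0\le s\le r$,
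$$Q_r(v)\text{ strong at time }n\ \Longrightarrow\ Q_{r-s}(v)\text{ strong at time }n+s.\tag{6}$$

Reflecting through a site and reversing the colors exchanges $X$ with $Y$ and preserves (5). We compare the messages with their image under this symmetry, using the coordinates $\xi=X^{-1/2}$ and $\eta=Y^{-1/2}$.

**Lemma 9 (Reflection).** *Fix a site $v$ and a time $n_1$. For $n\le n_1$, put $\mathcal C_n=\{w:|w-v|_1\le n_1-n\}$ and*
$$\delta_n=\max_{w\in\mathcal C_n,\ \alpha=1,2}\big(\eta^n_\alpha(w)-\xi^n_\alpha(2v-w)\big)_+ .$$
*Let $n<n_1$, $\mathcal C_n\subseteq B$ and $m,\kappa\in(0,1]$. Suppose that for each $w\in\mathcal C_n$, at least one of $w$ and $2v-w$ has $\xi_1^n,\xi_2^n\ge m$ and $\eta_1^n,\eta_2^n\le\kappa$. Then $\delta_{n+1}\le3\kappa m^{-5}\delta_n$.*

*Proof.* In the new coordinates, both updates in (5) are given by
$$F(y_1,y_2,y_3)=\psi(r),\qquad r=\frac{y_1y_2}{y_3},\qquad\psi(r)=\sqrt{\frac{r^2+e^{-2\beta}}{r^2+1}}.$$
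Since $0\le\psi'(r)\le(1+r^2)^{-3/2}$,
$$\|\nabla F\|_1\le\min(r,r^{-2})\,(y_1^{-1}+y_2^{-1}+y_3^{-1}).$$
This is at most $3\kappa m^{-5}$ on each of the convex sets of positive vectors
$$\mathcal R=\{y_1,y_2\le\kappa,\ y_3\ge m\},\qquad\mathcal R'=\{y_1,y_2\ge m,\ y_3\le\kappa\}.$$
(Use the factor $r$ on $\mathcal R$ and $r^{-2}$ on $\mathcal R'$.)

The two messages in a term of $\delta_{n+1}$ are sent by a pair $w,\,2v-w$ in $\mathcal C_n$. Take $\alpha=1$, and use primes for values at $2v-w$. The term is $(F(y)-F(y'))_+$, where $y=(\eta_1,\eta_2,\xi_2)$ and $y'=(\xi_1',\xi_2',\eta_2')$. Each of $y_1-y_1'$, $y_2-y_2'$ and $y_3'-y_3$ is at most $\delta_n$. By hypothesis, $y\in\mathcal R$ or $y'\in\mathcal R'$.

If $y\in\mathcal R$, put $y''=(\min(y_1,y_1'),\min(y_2,y_2'),\max(y_3,y_3'))$. Then $y''\in\mathcal R$, $|y-y''|_\infty\le\delta_n$ and $F(y'')\le F(y')$, which gives the bound. If $y'\in\mathcal R'$, exchange min and max in the definition of $y''$. Then $y''\in\mathcal R'$, $|y'-y''|_\infty\le\delta_n$ and $F(y)\le F(y'')$, which again gives the bound. ∎

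The next lemma says that a half-plane that has been good for $16t$ iterations retreats only $O(\log N)$ in the next $t$. Put $D=102+\log_2M$.

**Lemma 10 (Half-Plane Persistence).** *Let $t\ge1$ be an integer, and suppose all sites within $\ell_1$-distance $17t$ of $v$ lie in $B$. Let $\nu\in[0,1]^2$ with $|\nu|_\infty=1$, and define the depth $z(w)=D-\nu\cdot(w-v)$. Suppose every $w$ with $|w-v|_1\le17t$ and $z(w)\ge0$ is good at times $n_0-17t,\dots,n_0-t$. Then $v$ is good at time $n_0$.*

*Proof.* By symmetry take $\nu_2=1$, and shift time so that $n_0=t$. Put $\varepsilon=1/(200t)$. We prove by induction on $n=0,\dots,t$ that every $w$ with $|w-v|_1\le t-n$ and $z=z(w)\ge0$ satisfies the following at time $n$:

- (i) $X_1,X_2\le4+2n$.
- (ii) $X_\alpha\le(1+\varepsilon)Y_\alpha$ for $\alpha=1,2$.
- (iii) $Y_2\ge\min(z/2,48)$.
- (iv) $X_2\le4+2\max(0,\lceil100-z\rceil)$, and $X_1\le4$ if $z\ge96$.
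- (v) $Y_1\ge\min(2^{z-97},M/4)$ and $Y_2\ge\min(2^{z-102},M/4)$.

At $n=0$ all five follow from goodness. At $n=t$ and $w=v$, (iv) and (v) give the lemma.

We first show that (i), at all times up to $n$, implies (ii) at time $n$. Since $4+2t\le N$, (i) gives $X_\alpha\le M$. Apply Lemma 9 with center $w$ and $n_1=n$. Every reflected pair has a member of nonnegative depth.

- At times $-16t,\dots,-1$ that member is good. Taking $m=1/2$ and $\kappa=2M^{-1/2}$ gives the factor $192M^{-1/2}\le M^{-1/4}$.
- At times $0,\dots,n-1$, taking $m=M^{-1/2}$ and $\kappa=1$ gives the factor $3M^{5/2}\le M^3$.

As $\delta_{-16t}\le1$, we obtain $\delta_n\le M^{-t}$. Thus $\eta_\alpha\le\xi_\alpha+M^{-t}\le(1+M^{1/2-t})\xi_\alpha$ at $w$. This gives (ii), because $3M^{1/2-t}\le\varepsilon$.

Now assume (i)–(v) at time $n$. From (iii)–(v),
$$Y_2\ge4X_2\ \text{ if }z\ge96,\qquad Y_1\ge4X_1\ \text{ if }z\ge101.\tag{7}$$
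Consider a site of depth $z\ge0$ at time $n+1$. Its messages $X_1,X_2,Y_1,Y_2$ come from senders of depths $z+\nu_1$, $z+1$, $z-\nu_1$ and $z-1$, respectively. Below, a prime marks the new value, and unprimed values belong to the relevant sender.

*Claim (i).* By (5), (ii) and (i), $X_\alpha'\le1+(1+\varepsilon)X_\alpha\le X_\alpha+2$.

*Claim (iii).* This is trivial if $z\le2$. Otherwise put $s=\min((z-1)/2,48)$. By (ii) and (iii),
$$Y_2'\ge\Gamma\Big(\frac{s}{1+\varepsilon}\Big)\ge1+s-48\varepsilon-48\cdot49\,e^{-2\beta}\ge s+\tfrac12 .$$

*Claim (iv).* If $z<100$, the bound on $X_2'$ follows from $X_2'\le X_2+2$. If $z\ge100$, (7) gives $X_2'\le1+X_2/4\le2$. If $z\ge96$, (7) likewise gives $X_1'\le1+X_1/4\le2$.

*Claim (v).* The two bounds are trivial for $z\le97$ and $z\le102$, respectively. Otherwise the sender has depth at least $z-1$, and (7) gives $Y_\alpha'\ge\Gamma(4Y_\alpha)\ge\min(2Y_\alpha,M/2)$. ∎

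The gain of $1/2$ in claim (iii) is where positive temperature enters. It is invisible on the scale $u/\beta$ of Min-Sum.

### 4.3 Droplets

For the rest of the paper, $L$ is the largest multiple of 4 not exceeding $N/1000$. In Lemmas 11 and 13, time is counted from an arbitrary iteration.

**Lemma 11 (Droplet Persistence).** *If $Q_{4L}(v)\subseteq B$ is strong at time 0, then $v$ is strong at all times $0\le n\le cN^2/(k+\sqrt{N\log N})$.*

*Proof.* Put $\ell=L/4$. If $k+1>\ell^2/(96eN)$, then $k+1\ge cN$, and (6) suffices. Otherwise put $K=2(k+1)\le\ell$. By (4) and the maximality of $k$,
$$\binom{\ell+K}{K}\ge\Big(\frac{\ell}{K}\Big)^{K}\ge\Big(\frac{24eN}{k+1}\Big)^{k+1}\ge12\binom{N+k+1}{k+1}>2\beta.\tag{8}$$
Define
$$t=\lceil\sqrt{N\log N}\,\rceil,\qquad\omega=\frac K\ell+\frac Dt+\frac{145t}{L},\qquad r_n=2L-\omega n.$$
Then $17t\le L/2$ and $\omega\le C(k+\sqrt{N\log N})/N$.

Move the origin to $v$, and let $\rho(w)$ be the Euclidean distance from $w$ to $[-L,L]^2$. We prove the following for $0\le n\le L/\omega$. Taking $w=v$ gives the lemma.

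> **Claim.** If $\rho(w)\le r_n$, then every message received by $w$ at time $n$ is at least $-\beta+\log(M/4)$. Moreover, for each $d\in\{\pm e_1,\pm e_2\}$ with $d\cdot w\ge-L/2$, the message from $w-d$ is at least $\beta-\log4$.

The claim implies that such a site $w$ is good if $w_1,w_2\ge-L/2$.

For $n\le L$ the claim follows from (6). Let $n>L$, assume the claim at earlier times, and let $\rho(w)\le r_n$. The claim and the update rule are invariant under reflection in the axes, so we may take $w_1,w_2\ge0$.

*Step 1: $w$ is good at time $n$.* Let $q$ be the point of $[-L,L]^2$ nearest to $w$. Write $w-q=s\nu$, with $0\le s\le r_n$ and $\nu$ as in Lemma 10. If $|w'-w|_1\le17t$ and $\nu\cdot(w'-w)\le D$, then, since $r_n\ge L$,
$$\rho(w')^2\le r_n^2+2r_nD+289t^2\le(r_n+D+145t^2/L)^2\le r_{n-t}^2 .$$
Both coordinates of $w'$ are at least $-L/2$. So $w'$ is good at times $n-17t,\dots,n-t$, and Lemma 10 applies.

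*Step 2: the remaining directions.* It remains to treat $d=-e_1$ when $w_1\le L/2$. The case $d=-e_2$ is symmetric. Consider the offsets
$$(a,b)\in\big(\{1,\dots,\ell\}\times\{0\}\big)\cup\big(\{\ell,\dots,2\ell\}\times\{0,\dots,K\}\big).$$
The site $w+(a,b)$ has first coordinate at most $L$, and $b\le\omega a$. Hence $\rho(w+(a,b))\le r_n+b\le r_{n-a-b}$, and the site is good at time $n-a-b$.

Let $\varphi(a,b)$ be the smaller value of $\log(Y/8)$ among the westward and southward messages that this site sends in the following iteration. By (2) and (5),
$$\varphi(a,b)\ge\min\big(\log(Y_1/8)+\log(Y_2/8),\ \varphi_*\big),\qquad\varphi_*=2\beta-\log16,$$
where $Y_1,Y_2$ are the values it receives. Both logarithms are at least 1, by goodness. They are also at least $\varphi(a+1,b)$ and $\varphi(a,b+1)$, respectively, whenever these are defined.

Pascal's rule and (8) now give $\varphi(\ell,0)\ge\min\big(\binom{\ell+K}{K},\varphi_*\big)=\varphi_*$. Continuing along the row gives $\varphi(1,0)\ge\varphi_*$. Thus the message from $w+e_1$ to $w$ at time $n$ is at least $\beta-\log2$. ∎

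### 4.4 Dissipation at fixed temperature

In this subsection $c$ and $C$ may depend on $\beta$.

By (1) and (3), the map $3f$ sends $[3\beta-5,3\beta]$ into itself with derivative at most $1/2$. Let $h_*$ be its fixed point there. By oddness and concavity, its only real fixed points are $0$ and $\pm h_*$.

Let $\pi_{s,s'}$ be the distribution on $\{\pm1\}^2$ proportional to
$$\exp\big(-\beta\,\mathbb I_{(x\ne x')}+\tfrac12sx+\tfrac12s'x'\big),$$
and let $Z(s,s')$ be its normalizing constant. For any distribution $\pi$ on $\{\pm1\}^2$ with marginals $\pi^{(1)},\pi^{(2)}$, put
$$W(\pi)=-\beta\,\pi(x\ne x')+\operatorname{Ent}(\pi)-\tfrac34\operatorname{Ent}(\pi^{(1)})-\tfrac34\operatorname{Ent}(\pi^{(2)}),$$
where $\operatorname{Ent}$ is Shannon entropy.

**Lemma 12 (Two Wells).** *The smooth function $U(s,s')=\max W-W(\pi_{s,s'})$ vanishes exactly at $\pm(h_*,h_*)$.*

*Proof.* If $\pi$ lacks full support, some empty cell differs in one coordinate from an occupied cell. Moving mass $\epsilon$ into it from that cell changes only one marginal, and raises $W$ by at least $\frac14\epsilon\log(1/\epsilon)-O(\epsilon)$. So every maximizer has full support.

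Stationarity then gives $\pi\propto e^{-\beta\mathbb I_{(x\ne x')}}(\pi^{(1)}\pi^{(2)})^{3/4}$. Thus $\pi=\pi_{s,s'}$ with $s=\frac34(s+f(s'))$. That is, $s=3f(s')$, and likewise $s'=3f(s)$. Since $f$ is increasing, $s=s'\in\{0,\pm h_*\}$.

Finally, $W(\pi_{0,0})=\log(1+e^{-\beta})-\frac12\log2<0$, whereas the point mass at $(1,1)$ has $W=0$. The other two candidates have equal value by symmetry. ∎

**Lemma 13 (Dissipation).** *If $Q_{4L}(v)\subseteq B$ is strong at time 0, then at every time $n\ge0$ at most $CL\sqrt n$ sites of $Q=Q_L(v)$ are not strong.*

*Proof.* By (6), we need only consider times after $L$.

*Step 1: a decreasing comparison sequence.* The *field* of a message is the sum to which $f$ is applied in its update. At time 1, all fields sent from $Q_{4L}(v)$ are at least $3\beta-5$. By monotonicity and the contraction of $3f$, all fields sent from $Q$ at time $L$ are at least $h_L=h_*-1/L$. Put $\zeta=3f(h_L)-h_L\in[0,1/L]$.

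Embed $Q$ in a square torus of side $2L+3$. Call a directed edge *free* if it starts in $Q$. Only $O(L)$ edges are not free. Write $\bar e$ for the reverse of $e$, and define
$$H_{i\to j}(h)=\sum_{l\in\partial i\setminus j}f(h_{l\to i}),\qquad R_e(h)=h_e-H_e(h).$$
On free edges set $h_e^0=h_L$ and $h_e^{n+1}=H_e(h^n)-\zeta$. On the other edges set $h_e^n=-3\beta$ for all $n$.

By monotonicity, on each free edge $h_e^n$ is a lower bound for the true field at time $L+n$. Also $h^1\le h^0$, so $\Delta^n=h^n-h^{n+1}\ge0$ for all $n$. All coordinates stay in $[-4\beta,3\beta]$, and so
$$\sum_n\Delta_e^n\le C\quad\text{for each }e.\tag{9}$$
On this interval $c\le f'\le1$. Hence, for a free edge $i\to j$,
$$c\sum_{l\in\partial i\setminus j}\Delta^n_{l\to i}\le\Delta^{n+1}_{i\to j}\le\sum_{l\in\partial i\setminus j}\Delta^n_{l\to i}.\tag{10}$$

*Step 2: growth of the dual Bethe functional.* On the torus, let $Z_{ij}=Z(h_{i\to j},h_{j\to i})$ and
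$$Z_i=\sum_{x_i}\prod_{j\in\partial i}\sum_{x_j}e^{-\beta\mathbb I_{(x_i\ne x_j)}+h_{j\to i}x_j/2},\qquad\Psi(h)=\sum_i\log Z_i-\sum_{\{i,j\}}\log Z_{ij}.$$
Write $\mu(s,s')$ for the mean of $x'$ under $\pi_{s,s'}$. Differentiating,
$$\frac{\partial\Psi}{\partial h_e}=\tfrac12\mu(H_{\bar e}(h),h_e)-\tfrac12\mu(h_{\bar e},h_e)=-\theta_e(h)R_{\bar e}(h),\qquad c\le\theta_e(h)\le C.$$
The bounds on $\theta_e$ hold because $\partial_s\mu=\frac12\operatorname{Cov}(x,x')$ is positive and continuous, and its arguments lie in a compact set.

For a free edge $e$ and $0\le s\le1$, the bound $f'\ge c$ and (10) give
$$R_e(h^n-s\Delta^n)=(1-s)\Delta_e^n+H_e(h^n)-H_e(h^n-s\Delta^n)-\zeta\ \ge\ cs\Delta_e^{n+1}-\zeta .$$
On the other edges $|R_e|\le C$. Integrate the derivative of $\Psi$ along the segments from $h^0$ to $h^n$. By (9), the terms involving $\zeta$ or a non-free edge total at most $CL$ in absolute value. Thus
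$$\Psi(h^n)-\Psi(h^0)\ge c\sum_{m<n}\sum_e\Delta_e^m\Delta_{\bar e}^{m+1}-CL.\tag{11}$$

*Step 3: comparison with $W$.* Put $G(\lambda)=\log(2\cosh(\lambda/2))$, and let
$$\lambda_i=\sum_{j\in\partial i}f(h_{j\to i}),\qquad\lambda_{ij}=h_{i\to j}+f(h_{j\to i})=\lambda_i+R_{i\to j}(h).$$
Summing out the neighbors of $i$ gives
$$\log Z_i=G(\lambda_i)+\sum_{j\in\partial i}\big(\log Z_{ij}-G(\lambda_{ij})\big).$$
Under $\pi_{ij}=\pi_{h_{i\to j},h_{j\to i}}$, the spin $x_i$ has mean $2G'(\lambda_{ij})$ and entropy $G(\lambda_{ij})-\lambda_{ij}G'(\lambda_{ij})$. Substituting into $W$,
$$\Psi(h)-\sum_{\{i,j\}}W(\pi_{ij})=\sum_i\Big\{G(\lambda_i)+\sum_{j\in\partial i}\Big[\big(\tfrac14\lambda_{ij}-f(h_{j\to i})\big)G'(\lambda_{ij})-\tfrac14G(\lambda_{ij})\Big]\Big\}.$$
Each term in braces vanishes if every $\lambda_{ij}$ is replaced by $\lambda_i$. The right side is therefore at most $C\|R(h)\|_1$ in absolute value.

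We have $\|R(h^n)\|_1\le\|\Delta^n\|_1+CL$. At $n=0$, all but $O(L)$ edges have $\Delta_e^0=0$ and $U\le C/L$. Combining these facts with (11),
$$\sum_{\{i,j\}}U(h^n_{i\to j},h^n_{j\to i})+c\sum_{m<n}\sum_e\Delta_e^m\Delta_{\bar e}^{m+1}\le CL+C\|\Delta^n\|_1.\tag{12}$$

*Step 4: from products to squares.* Let $e=(i\to j)$ with $j\in Q_{L-2}(v)$. A non-backtracking walk leads from $e$ back to $e$ in four steps, around a unit square containing $i$ and $j$. Another leads from $e$ to $\bar e$ in five steps, around a unit square containing $j$ but not $i$. By (10),
$$\Delta_e^{m+4}\Delta_{\bar e}^{m+5}\ge c(\Delta_e^m)^2.$$
Let $n\to\infty$ in (12), noting that $\|\Delta^n\|_1\to0$. Using (9) for the $O(L)$ remaining edges, we get
$$\sum_{m\ge0}\sum_e(\Delta_e^m)^2\le CL.\tag{13}$$

*Step 5: counting.* Call a pair $(e,m)$ *active* if $h_e^m\in[\beta,2\beta]$. By Lemma 12 and compactness, $U\ge c$ on the edge of an active pair. By (12) and (9), there are at most $C(Ln+L^2)$ active pairs with $m<n$.

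A free edge with $h_e^n<\beta$ started above $2\beta$. Either one of its decrements exceeds $\beta/2$, or its decrements at active times $m<n$ sum to at least $\beta/2$. By (13) and the Cauchy–Schwarz inequality, the number of such edges is at most
$$CL+C\sqrt{Ln+L^2}\,\sqrt L\le CL\sqrt{L+n}.$$
By (3), a site of $Q_{L-1}(v)$ with no such incoming edge is strong at time $L+n$. Only $O(L)$ sites of $Q$ lie outside $Q_{L-1}(v)$, so the lemma follows. ∎

## 5 Proof of Theorem 5

**Part 1.** A decided site lies in a half-block, which by symmetry we may take to be white. Since $k\ge1$, we have $\beta\ge6(N+1)$. Proposition 3 and Lemma 7 put both $p_i$ and $\hat p_i^{\,n}$ in $[0,e^{-\beta}]$.

**Formation of the black triangle.** For parts 2 and 3, take the one-side boundary and define
$$A=\{(a,b)\in B:\ a\ge10L,\ \ \min(b,N+1-b)\ge a+20L\}.$$
Then $|A|=(0.47^2+o(1))N^2$. All of $B$ is a white half-block, so by Proposition 3 every $i\in A$ is decided and has $p_i\le1/100$. We claim that for each $v=(a,b)\in A$,
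$$Q_{4L}(v)\subseteq B\text{ is strong at time }a+6L\le N.\tag{14}$$

Every site of $Q_{4L}(v)$ is at distance at least $a+16L$ from the white sides. Up to time $a+6L$, it therefore receives the same messages as in the half-plane $\{1,2,\dots\}\times\mathbb Z$ with a black boundary column. In that half-plane all messages are nonnegative.

Suppose the eastward messages from column $s$ of the half-plane are at least $\beta-1$ from time $n_0$ on. Let $1\le j\le1000$. By (3), the eastward, northward and southward messages from column $s+j$ are at least $\beta-1-j\ge\beta/2$ from time $n_0+j$ on. Every update in that column then has two inputs of size at least $\beta/2$. So all messages sent from it are at least $\beta-\log2$ from time $n_0+j+1$ on.

Start from $s=n_0=0$ and repeat in groups of 1000 columns. It follows that every column $a'$ sends only messages of size at least $\beta-\log2$ from time $a'+\lceil a'/1000\rceil$ on. For $a'\le a+4L+1\le N/2$, this time is at most $a+6L$. This proves (14).

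**Part 2.** By (14) and Lemma 11, every site of $A$ is strong throughout the stated range of times. A strong site has $\hat p_i^{\,n}\ge99/100$, and $|A|\ge N^2/5$.

**Part 3.** Tile $\mathbb Z^2$ by translates of $Q_L(0)$, and keep the tiles contained in $A$. They cover every site $(a,b)$ with $a\ge12L$ and $\min(b,N+1-b)\ge a+24L$. Hence they contain at least $(0.464^2+o(1))N^2\ge0.21N^2$ sites.

By (14), Lemma 13 applies at the center of each kept tile, starting from a time no later than $N$. If $N\le n\le c_\beta N^2$ with $c_\beta$ small enough, at least 99% of each tile is strong at time $n$. Since $0.99\cdot0.21>1/5$, the theorem follows. ∎
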